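# A complexity dichotomy for k-partitioning with imprecise probabilistic edges

Claude

*Autonomous unpublished manuscript*

**Abstract** When the probability that two elements belong together is only known to lie in an interval, a natural goal is to find a partition into $k$ groups such that no other one is certainly more probable. Davot, Destercke and Savourey showed that this is NP-hard for $k=2$, using the precise probabilities $0.1$ and $0.5$. In this paper, we settle the complexity for every fixed $k\ge 2$ and every fixed finite set of allowed intervals with rational bounds in $(0,1)$. The problem is NP-hard if the set contains two disjoint intervals, an interval lying strictly below $1/2$, and a precise probability at most $1/2$. Otherwise it can be solved in deterministic polynomial time. The main ingredient is an exact algorithm for the case where the third condition fails. The hardness part uses two 2026 preprints on the inapproximability of Min-UnCut and Uniform Sparsest Cut.

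## 1 Introduction

Many clustering tasks start from pairwise evidence that two elements should, or should not, share a group. When this evidence is scarce, it is reasonable to describe each pair by an interval of probabilities. Partitions are then only partially ordered, and one looks for the non-dominated ones.

This model is due to Davot et al. (2022). Their main theorem says that finding a single non-dominated partition is NP-hard, already with two groups. They also show that the task is easy when all intervals share a value. However, their reduction only uses the precise probabilities $0.1$ and $0.5$, so it does not say what happens when the edges really are imprecise.

In this paper, we replace their theorem by a dichotomy (Theorem 1), valid for every fixed number of groups and every fixed finite set of rational intervals inside $(0,1)$. For instance, the problem stays NP-hard if $0.1$ is widened to $[0.001,0.499]$. It becomes polynomial if $0.1$ and $0.5$ are widened to $[0.1,0.101]$ and $[0.5,0.501]$, although picking one rational value in each of these two intervals always gives an NP-hard problem.

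The closest algorithmic notion is that of a *certified algorithm* (Makarychev and Makarychev, 2020), which returns an optimal solution for some multiplicative perturbation of the weights. From that work we take the scheme of iterated improvements and the observation that such a solution is also an approximate one. Links between perturbed cut problems, sparsest cuts and colourings appear in Makarychev et al. (2014). Bilu et al. (2013) solve dense Max Cut exactly under a stability promise, which we do not assume. Our algorithm also builds on the approximation schemes of Giotis and Guruswami (2006) and Karpinski and Schudy (2009), which fix clear-cut vertices and recurse on the others. The additional difficulty here is that precise edges tolerate no error at all, and that they may be mixed arbitrarily with imprecise ones.

## 2 Notations and problem definition

Let $G=(V,E)$ be a complete graph on $N\ge k$ vertices, and let $[k]=\{1,\dots,k\}$. We represent a *$k$-partition* by a surjective labelling $x:V\to[k]$, and we write $E(x)=\{uv\in E\mid x_u=x_v\}$. The indicator of a statement is written $\mathbf 1[\cdot]$.

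In an *imprecise probabilistic graph* $(G,\mathcal P)$, each edge $e$ carries an interval $\mathcal P(e)=[\underline p_e,\overline p_e]$. Throughout the paper, the bounds are rational and satisfy $0<\underline p_e\le\overline p_e<1$. An interval $[p,p]$ is *precise*, and we identify it with $p$. A *realisation* $R$ picks a value $R(e)\in\mathcal P(e)$ for every edge, and gives $x$ the probability
$$R(x)=\prod_{e\in E(x)}R(e)\prod_{e\notin E(x)}(1-R(e)).$$
We write $y\succ x$ if $R(y)>R(x)$ for every realisation. The set $\mathcal M_{G,k}$ consists of the *non-dominated* $k$-partitions, that is, those $x$ for which no $k$-partition $y$ satisfies $y\succ x$. For a fixed $k\ge2$ and a fixed non-empty finite set $\Gamma$ of intervals, we study the following problem.

> Non-dominated $k$-partition over $\Gamma$ ($k$-NDP$(\Gamma)$)
> **Input** An imprecise probabilistic graph $(G,\mathcal P)$ with $\mathcal P(e)\in\Gamma$ for every edge $e$.
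> **Output** Any element of $\mathcal M_{G,k}$.

We call a search problem NP-hard if SAT can be decided in polynomial time with any oracle that solves it.

It is convenient to work with log-odds. Let $\lambda(p)=\ln\frac p{1-p}$, $\ell_e=\lambda(\underline p_e)$ and $h_e=\lambda(\overline p_e)$. A *scenario* is a vector $w\in\prod_e[\ell_e,h_e]$. For any vector $w$ indexed by $E$, the *weight* of $x$ is $w(x)=\sum_{e\in E(x)}w_e$. If $w_e=\lambda(R(e))$, then $\ln R(x)-w(x)$ does not depend on $x$. Hence $y\succ x$ if and only if $w(y)>w(x)$ in every scenario.

Let $w^x$ be the scenario equal to $h_e$ on $E(x)$ and to $\ell_e$ elsewhere. The next property is standard; its first half is the additive counterpart of Property 1 of Davot et al. (2022).

*Property 1* We have $y\succ x$ if and only if $w^x(y)>w^x(x)$. Moreover, $x\in\mathcal M_{G,k}$ if and only if $x$ has maximum weight in some scenario.

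***Proof*** The difference
$$w(y)-w(x)=\sum_{e\in E(y)\setminus E(x)}w_e-\sum_{e\in E(x)\setminus E(y)}w_e$$
is smallest at $w=w^x$, which gives the first claim. So a non-dominated $x$ has maximum weight in $w^x$. Conversely, a partition of maximum weight in some scenario cannot be dominated. □

Log-odds are in general irrational, but they can be rounded safely.

*Property 2* One can compute in polynomial time rationals $\ell'_e\in[\ell_e-1,\ell_e]$ and $h'_e\in[h_e,h_e+1]$ such that every $k$-partition of maximum weight for some $w\in\prod_e[\ell'_e,h'_e]$ belongs to $\mathcal M_{G,k}$.

***Proof*** Let $Z$ be the product of the numerators and denominators of the $2|E|$ rationals $\exp(\ell_e)$ and $\exp(h_e)$. Round every bound outwards with error at most $1/(2ZN^2)$, which needs polynomially many bits.

Suppose that $y\succ x$. Then $\exp(w^x(y)-w^x(x))$ is a fraction larger than $1$ with denominator at most $Z$, so $w^x(y)-w^x(x)\ge1/(2Z)$. Rounding changes this difference by less than $1/(2Z)$. By the proof of Property 1, we get $w(y)>w(x)$ for every $w\in\prod_e[\ell'_e,h'_e]$. □

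## 3 Analysis

Our main result is the following.

**Theorem 1** *Fix $k\ge2$ and a non-empty finite set $\Gamma$ of closed intervals with rational bounds in $(0,1)$. The problem $k$-NDP$(\Gamma)$ is NP-hard if the three following conditions hold:*

- *(C1) $\Gamma$ contains two disjoint intervals;*
- *(C2) $\Gamma$ contains an interval whose upper bound is smaller than $1/2$;*
- *(C3) $\Gamma$ contains a precise probability $p\le1/2$.*

*If one of them fails, $k$-NDP$(\Gamma)$ can be solved in deterministic polynomial time.*

The same member of $\Gamma$ may serve in several conditions. The theorem of Davot et al. (2022) is the case $k=2$, $\Gamma=\{0.1,0.5\}$.

### 3.1 Computational complexity

We use the NP-hardness of $k$-colourability for fixed $k\ge3$ (Garey et al., 1976) and the two results below. Both come from recent preprints, and they are used in this subsection only. In a graph with capacities $\kappa$, we write $\kappa(S)$ for the total capacity of the edges with exactly one end in $S$.

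**Fact A** (OpenAI, 2026a) *For every constant $C>1$, it is NP-hard to find a 2-colouring of a simple graph whose number of monochromatic edges is at most $C$ times the minimum.*

**Fact B** (OpenAI, 2026b) *For every constant $C>1$, given an $n$-vertex graph with non-negative rational capacities $\kappa$, it is NP-hard to find a non-empty proper vertex subset $S$ for which $\kappa(S)/(|S|(n-|S|))$ is at most $C$ times the minimum.*

Each of our two reductions uses a precise probability $p$ (*blue edges*) and one interval $I$ that avoids $p$ (*red edges*). We write $c=\lambda(p)$. There are constants $0<\alpha\le\beta$, depending only on $p$ and $I$, such that $\omega_e=|w_e-c|$ lies in $[\alpha,\beta]$ for every red edge $e$ and every scenario $w$. The number of vertices with label $i$ in a partition $z$ is denoted $n_i(z)$.

We begin with the case where $I$ lies below $p$.

**Construction 1** *Given a non-empty graph $H$, take $k$ disjoint copies of $H$. The edges of the copies are red, and all other pairs of vertices are blue.*

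The copies let us balance any colouring of $H$, so the blue edges cannot compensate for a bad colouring.

**Theorem 2** *Let $k\ge2$, let $p\le1/2$, and let $I$ be an interval whose upper bound is smaller than $p$. Then $k$-NDP$(\{p,I\})$ is NP-hard.*

***Proof*** Apply Construction 1 and let $x\in\mathcal M_{G,k}$. By Property 1, $x$ has maximum weight in some scenario $w$. Every $k$-partition $z$ satisfies
$$w(z)=c\sum_{i}\binom{n_i(z)}2-\sum_{e\in E(z),\ e\text{ red}}\omega_e .$$
Take a $k$-colouring of $H$ with the minimum number $r$ of monochromatic edges. Use it on the $j$-th copy with the colours shifted by $j$ modulo $k$. This gives a $k$-partition $y$ with parts of equal size and with $kr$ red edges in $E(y)$.

Since $c\le0$, the partition $y$ maximises the first term of the weight. As $w(x)\ge w(y)$, the set $E(x)$ contains at most $(\beta/\alpha)kr$ red edges. On one of the copies, $x$ is therefore a $k$-colouring of $H$ with at most $(\beta/\alpha)r$ monochromatic edges. For $k\ge3$, this decides whether $H$ is $k$-colourable. For $k=2$, we conclude with Fact A. □

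Now suppose that $p<1/2$ and that $I$ lies above $p$, so that $c<0$. Fix an integer $\Lambda\ge2$ with $\alpha\Lambda\ge\beta$ and $|c|\Lambda^2\ge2\beta$.

**Construction 2** *Let $H$ be an $n$-vertex graph with non-negative integer capacities $\kappa$ of total $Q$, and let $s$ be an integer with $0<s<n$. Put $L=\Lambda(Q+1)$.*

- *Create a block $B_v$ of $L$ vertices for each $v\in V(H)$.*
- *Create a block $D_1$ of size $(2n-s)L$, a block $D_2$ of size $(n+s)L$, and blocks $D_3,\dots,D_k$ of size $2nL$.*
- *Colour red all pairs inside a block and, for each edge $uv$ of $H$, exactly $\kappa_{uv}$ pairs between $B_u$ and $B_v$. All other pairs are blue.*

Here the red edges keep each block together, and the blue edges force the parts to have equal size.

**Theorem 3** *Let $k\ge2$, let $p<1/2$, and let $I$ be an interval whose lower bound is larger than $p$. Then $k$-NDP$(\{p,I\})$ is NP-hard.*

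***Proof*** The graph of Construction 2 has $2knL$ vertices. In any scenario, maximising $w(z)$ amounts to minimising
$$\operatorname{cost}(z)=\frac{|c|}2\sum_i\bigl(n_i(z)-2nL\bigr)^2+\sum_{e\notin E(z),\ e\text{ red}}\omega_e .$$
Let $S\subseteq V(H)$ have size $s$. Give label $i$ to $D_i$, label $1$ to the blocks $B_v$ with $v\in S$, and label $2$ to the other blocks $B_v$. All parts have size $2nL$, so the cost is at most $\beta\kappa(S)$ in every scenario. By Property 1, any $x\in\mathcal M_{G,k}$ thus satisfies $\operatorname{cost}(x)\le\beta\kappa(S)\le\beta Q$ in some scenario. This has three consequences.

- No block is split by $x$, since this would cost at least $\alpha(L-1)>\beta Q$.
- All $n_i(x)$ are then multiples of $L$. They are all equal to $2nL$, since $|c|L^2/2>\beta Q$.
- The blocks $D_i$ lie in distinct parts, since each has more than $nL$ vertices.

Hence the set $S'$ of vertices $v$ such that $B_v$ lies with $D_1$ has size $s$, and $\alpha\kappa(S')\le\operatorname{cost}(x)$. We obtain
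$$\kappa(S')\le\Lambda\,\kappa(S)\quad\text{for every $S$ of size $s$.}\tag{1}$$

It remains to make the capacities polynomially bounded. Take an instance $(H,\kappa)$ of Fact B, with optimal set $S$. If $\kappa(S)=0$, an optimal set is found from the connected components of the edges of positive capacity. Otherwise, we try all possibilities for $s=|S|$ and for the largest capacity $t>0$ of an edge leaving $S$. For each of them we apply Construction 2 to
$$\kappa'_e=\min\{\lceil n^2\kappa_e/t\rceil,\ \Lambda n^4+1\},$$
which gives a graph of polynomial size.

For the right choice, we have $\kappa'(S)\le n^4$ and
$$\kappa'(S)\le n^2\kappa(S)/t+n^2\le2n^2\kappa(S)/t.$$
By (1), $\kappa'(S')\le\Lambda n^4$, so every edge leaving $S'$ satisfies $\kappa'_e\ge n^2\kappa_e/t$. Thus $\kappa(S')\le t\kappa'(S')/n^2\le2\Lambda\kappa(S)$. As $|S'|=|S|$, the best set found is a $2\Lambda$-approximation, and we conclude with Fact B. □

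### 3.2 Easy cases

There are three easy cases, one for each condition of Theorem 1. The first two follow from earlier work.

*Property 3* For fixed $k$, an element of $\mathcal M_{G,k}$ can be computed in polynomial time if all the intervals $\mathcal P(e)$ share a value, or if $\overline p_e\ge1/2$ for every edge $e$.

***Proof*** The first case is given by Theorems 2 to 4 of Davot et al. (2022). There is a scenario in which all edges have the same weight, and in it either a balanced partition or a partition with $k-1$ singletons is optimal.

In the second case, the weights $h'_e$ of Property 2 are non-negative. A $k$-partition of maximum weight for $h'$ is then a minimum $k$-cut, which can be computed in polynomial time for fixed $k$ (Goldschmidt and Hochbaum, 1994). □

The third case is our main contribution. It does not need the set of intervals to be finite, and it is proved in Section 4.

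**Theorem 4** *Fix $k\ge2$ and a rational $\delta\in(0,1/2)$. An element of $\mathcal M_{G,k}$ can be computed in deterministic polynomial time whenever every edge $e$ satisfies $\mathcal P(e)\subseteq[\delta,1-\delta]$ and*
$$\overline p_e-\underline p_e\ge\delta\qquad\text{or}\qquad\overline p_e\ge\tfrac12+\delta .$$

***Proof of Theorem 1*** If (C1) fails, the largest lower bound in $\Gamma$ belongs to every interval of $\Gamma$, and Property 3 applies. It also applies if (C2) fails. If (C3) fails, every member of $\Gamma$ has positive length or is a precise value above $1/2$. As $\Gamma$ is finite, Theorem 4 applies for some $\delta$.

Suppose now that the three conditions hold, and let $p$ be given by (C3). If $p=1/2$, we apply Theorem 2 to the interval given by (C2). If $p<1/2$, one of the two intervals given by (C1) avoids $p$, and we apply Theorem 2 or Theorem 3 to it. □

## 4 Algorithm

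In this section, we prove Theorem 4. The algorithm repeatedly improves a current partition. Each improvement is found with a reduction rule that fixes the labels of a constant fraction of the vertices. We show that a constant number of attempts is enough for one of them to lose nothing.

### 4.1 Penalised instances and reduction rule

Fix $k\ge2$ and a rational $\rho\in(0,1/2]$. A *penalised instance* on a set $U$ of $n$ vertices consists of:

- arbitrary rationals $a_v(i)$, for $v\in U$ and $i\in[k]$;
- a set $F$ of pairs of vertices, with a bit $\xi_{uv}$ for each $uv\in F$;
- a rational $b_{uv}\in[-1,1]$ for each pair, such that $b_{uv}\ge\rho$ whenever $uv\notin F$.

Labellings $y:U\to[k]$ need not be surjective here. We say that $y$ *violates* $uv\in F$ if $\mathbf 1[y_u=y_v]\ne\xi_{uv}$, and we denote by $\Delta(y)$ the number of violated pairs. Let
$$\Phi(y)=\sum_v a_v(y_v)+\sum_{uv}b_{uv}\mathbf 1[y_u=y_v],\qquad\Psi(y)=\Phi(y)-\rho\Delta(y).$$
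A *solution* is a labelling $z$ with $\Phi(z)\ge\max_y\Psi(y)$. In other words, the competitors of $z$ pay for their violations, but $z$ does not.

**Rule 1 (Fixing rule)** *Given $T\subseteq U$ and $\tau:T\to[k]$, add $\sum_{u\in T}b_{uv}\mathbf 1[\tau_u=i]$ to $a_v(i)$ for all $v\notin T$ and $i\in[k]$. Then delete $T$ and all pairs that meet it.*

The result is again a penalised instance. Let $\Psi_T\ge\Psi$ be defined like $\Psi$, but counting only the violated pairs disjoint from $T$. On the extensions of $\tau$, the functions $\Phi$ and $\Psi_T$ equal the functions $\Phi$ and $\Psi$ of the reduced instance, up to the same additive constant. So if $z$ is obtained by joining $\tau$ to a solution of the reduced instance, then
$$\Phi(z)\ge\Psi_T(y')\quad\text{for every extension $y'$ of $\tau$.}\tag{2}$$
We call $\tau$ *safe* if one of its extensions satisfies $\Psi_T(y')\ge\max\Psi$. In that case, $z$ is a solution of the original instance.

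Until the end of Section 4.2, $y$ denotes a fixed maximiser of $\Psi$, unknown to the algorithm. For $v\in U$ and $i\in[k]$, define
$$\begin{aligned}
\phi_v(i)&=a_v(i)+\sum_{u\ne v}b_{uv}\mathbf 1[y_u=i],\\
d_v(i)&=\bigl|\{u\mid uv\in F,\ \mathbf 1[y_u=i]\ne\xi_{uv}\}\bigr|,\\
\psi_v(i)&=\phi_v(i)-\rho\, d_v(i).
\end{aligned}$$
Relabelling only $v$ with $i$ changes $\Psi$ by $\psi_v(i)-\psi_v(y_v)$, and each violated pair has two ends. Hence
$$\psi_v(y_v)=\max_i\psi_v(i),\qquad\sum_v d_v(y_v)=2\Delta(y).\tag{3}$$

The next property is our criterion for safety.

*Property 4* Let $\tau:T\to[k]$, and let $W\subseteq T$ contain every $v\in T$ with $\tau_v\ne y_v$. If
$$\sum_{v\in W}\bigl(\phi_v(\tau_v)-\psi_v(y_v)\bigr)\ge2|W|^2,$$
then $\tau$ is safe.

***Proof*** Let $y'$ agree with $\tau$ on $T$ and with $y$ elsewhere. Expanding $\Phi$ gives
$$\Phi(y')-\Phi(y)=\sum_{v\in W}\bigl(\phi_v(\tau_v)-\phi_v(y_v)\bigr)+\sum_{uv\subseteq W}b_{uv}\,\pi_{uv},\tag{4}$$
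where
$$\pi_{uv}=\mathbf 1[\tau_u=\tau_v]+\mathbf 1[y_u=y_v]-\mathbf 1[\tau_u=y_v]-\mathbf 1[y_u=\tau_v]\in[-2,2].$$
At least $\sum_{v\in W}d_v(y_v)-\binom{|W|}2$ pairs violated by $y$ meet $W$, and $\Psi_T$ does not count them. A pair disjoint from $T$ is violated by $y'$ if and only if it is violated by $y$. Therefore
$$\Psi_T(y')-\Psi(y)\ge\sum_{v\in W}\bigl(\phi_v(\tau_v)-\psi_v(y_v)\bigr)-(2+\rho)\binom{|W|}2\ge0.\qquad\square$$

For $j\ne y_v$, we put
$$\mu_v(j)=\psi_v(y_v)-\psi_v(j)+\rho\,d_v(y_v)+\rho\,d_v(j),$$
and we call $\mu_v=\min_{j\ne y_v}\mu_v(j)$ the *margin* of $v$. Let $\theta=\rho^2/(12k^2)$. The key fact is that, at every scale, few vertices have a small margin. This is the only place where we use that $b_{uv}\ge\rho$ outside $F$.

*Property 5* For every $t>0$, at most $t/(4\theta)+k^2$ vertices satisfy $\mu_v<t$.

***Proof*** Fix two labels $i\ne j$. Let $S=\{v\mid y_v=i,\ \mu_v(j)<t\}$, and let $f$ be the number of pairs of $F$ inside $S$.

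Up to a constant, $\Psi$ has the same form as $\Phi$. Its pair coefficients are $b_{uv}\ge\rho$ outside $F$, and $b_{uv}\pm\rho\ge\rho-3$ on $F$. Relabel all of $S$ with $j$ and expand $\Psi$ as in (4). We have $\pi_{uv}=2$ for all pairs inside $S$, so the optimality of $y$ gives
$$0\ge-\sum_{v\in S}\bigl(\psi_v(i)-\psi_v(j)\bigr)+\rho|S|(|S|-1)-6f.$$
A pair $uv\in F$ inside $S$ is counted in exactly one of $d_v(i)$ and $d_v(j)$, and likewise at $u$. Thus $2f\le\sum_{v\in S}(d_v(i)+d_v(j))$. Since $\psi_v(i)\ge\psi_v(j)$ on $S$, we obtain
$$\rho|S|(|S|-1)\le\frac3\rho\sum_{v\in S}\mu_v(j)\le\frac{3t|S|}\rho .$$
Hence $|S|\le3t/\rho^2+1$, and we sum over the at most $k^2$ choices of $(i,j)$. □

### 4.2 Finding a safe reduction

We first need a constant number of guesses for the values $\phi_v(i)$ and $d_v(i)$. The following property is a variant of the low-rank approximation of Frieze and Kannan (1999). We include a proof, as we need a deterministic version.

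*Property 6* Fix a rational $\varepsilon\in(0,1)$. Given a rational $n\times n$ matrix $M$ with entries in $[-1,1]$, one can compute in polynomial time a list of vectors, of length bounded in terms of $\varepsilon$ only, such that for every $f\in\{0,1\}^n$ some vector $g$ of the list satisfies $\|Mf-g\|_1\le2\varepsilon n^2$.

***Proof*** Start with $A=M$. While some column $c$ of $A$ satisfies $\|A^{\mathsf T}c\|_2^2>\varepsilon^4n^2\|c\|_2^2$, record $c$ and replace $A$ by $A-cc^{\mathsf T}A/\|c\|_2^2$. Each step lowers the squared Frobenius norm $\|A\|_{\mathrm{Fr}}^2\le n^2$ by more than $\varepsilon^4n^2$. So there are $r\le\varepsilon^{-4}$ steps, and all numbers keep polynomial size.

The recorded vectors $c_1,\dots,c_r$ are pairwise orthogonal. At the end, $A=M-\Pi M$, where $\Pi$ is the orthogonal projection on their span. The operator norm of $A$ then satisfies
$$\|A\|_{\mathrm{op}}^4\le\|A^{\mathsf T}A\|_{\mathrm{Fr}}^2=\sum_{c\text{ column of }A}\|A^{\mathsf T}c\|_2^2\le\varepsilon^4n^4 .$$
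Thus $\|Mf-\Pi Mf\|_2\le\varepsilon n^{3/2}$.

Rescale each $c_j$ by a power of two so that $n^3\le\|c_j\|_2^2\le4n^3$. As $\|Mf\|_2\le n^{3/2}$, we have $\Pi Mf=\sum_jt_jc_j$ with $|t_j|\le1$. We list all combinations of the $c_j$ whose coefficients are multiples of $1/\lceil2\varepsilon^{-5}\rceil$ in $[-1,1]$. One of them, $g$, is within Euclidean distance $\varepsilon n^{3/2}$ of $\Pi Mf$. Finally, $\|Mf-g\|_1\le\sqrt n\,\|Mf-g\|_2\le2\varepsilon n^2$. □

We now set the constants
$$\eta=\theta/36,\qquad\zeta=\eta^2\theta/10,\qquad q=\lceil4/\zeta\rceil .$$
They satisfy $q\ge4k^2/\eta$ and $1/q\le\zeta/4\le\theta/12$.

The next proof has two cases. If $y$ violates many pairs, the penalties removed by Rule 1 pay for the errors in our guesses. Otherwise we can recover most of $y$, and a second pass gives estimates that are accurate at every vertex. This case distinction and the use of a second pass are adapted from Karpinski and Schudy (2009).

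*Property 7* There is a constant $K=K(k,\rho)$ with the following property. Given a penalised instance with $n\ge q$, one can compute in polynomial time at most $K$ partial labellings, each defined on at least $n/(2q)$ vertices, one of which is safe.

***Proof*** *Guesses.* Let $f_i$ be the indicator vector of $y^{-1}(i)$. Let $B$ be the matrix with entries $b_{uv}$ and zero diagonal. Let $C$ have entries $1-2\xi_{uv}$ on $F$ and $0$ elsewhere. Then
$$\phi_v(i)=a_v(i)+(Bf_i)_v,\qquad d_v(i)=\sum_{u:\,uv\in F}\xi_{uv}+(Cf_i)_v .$$
Apply Property 6 to $B$ and $C$ with $\varepsilon=\zeta/(4k)$, and try all choices from the lists for the $2k$ unknown vectors $Bf_i$ and $Cf_i$. This gives a constant number of *guesses* $(\hat\phi,\hat d)$. One of them satisfies
$$\sum_v\mathrm{err}_v\le\zeta n^2,\quad\text{where}\quad\mathrm{err}_v=\sum_i\Bigl(|\hat\phi_v(i)-\phi_v(i)|+|\hat d_v(i)-d_v(i)|\Bigr).\tag{5}$$

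*Candidates.* Define the *score* of label $i$ at vertex $v$ by
$$s_v(i)=\phi_v(i)-\max_{j\ne i}\psi_v(j).$$
Split $U$ arbitrarily into $q$ groups of size $\lfloor n/q\rfloor$ or $\lceil n/q\rceil$. For each guess, we output the following $q+1$ partial labellings.

1. For each group $T$, give each $v\in T$ a label $\tau_v$ that maximises $\hat\phi_v$.
2. Let $\tilde y_v$ maximise $\hat\phi_v-2\rho\hat d_v$, for every $v\in U$. Compute exactly the scores $\tilde s_v(i)$ obtained when $y$ is replaced by $\tilde y$ in the definitions of $\phi$, $d$, $\psi$ and $s$. Let $T$ consist of $\lfloor n/q\rfloor$ vertices with the largest values of $\max_i\tilde s_v(i)$, and give each $v\in T$ a label $\tau_v$ that maximises $\tilde s_v$.

Each candidate is defined on at least $\lfloor n/q\rfloor\ge n/(2q)$ vertices. We now consider a guess that satisfies (5), and show that one of its candidates is safe.

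*Case 1: $\rho\Delta(y)\ge\zeta n^2$.* With the labels of item 1, we have $\phi_v(\tau_v)\ge\phi_v(y_v)-\mathrm{err}_v$, so
$$\phi_v(\tau_v)-\psi_v(y_v)\ge\rho\,d_v(y_v)-\mathrm{err}_v .$$
By (3) and (5), these terms sum over $U$ to at least $2\zeta n^2-\zeta n^2=\zeta n^2$. On some group $T$, they therefore sum to at least $\zeta n|T|$. Since $|T|\le2n/q\le\zeta n/2$, this is at least $2|T|^2$. Property 4 with $W=T$ shows that this candidate is safe.

*Case 2: $\rho\Delta(y)<\zeta n^2$.* We first show that $\tilde y$ is close to $y$. Suppose that $\tilde y_v=j\ne y_v$. By the choice of $\tilde y_v$, and since $2\rho\le1$,
$$\mathrm{err}_v\ge\bigl(\phi_v(y_v)-2\rho d_v(y_v)\bigr)-\bigl(\phi_v(j)-2\rho d_v(j)\bigr)=\mu_v(j)-2\rho d_v(y_v).$$
Thus $\mu_v\le\mathrm{err}_v+2\rho d_v(y_v)$. The right-hand sides are non-negative and sum over $U$ to at most $5\zeta n^2$. So at most $5\zeta n/(\eta\theta)=\eta n/2$ vertices satisfy both $\tilde y_v\ne y_v$ and $\mu_v\ge\eta\theta n$. By Property 5, at most $\eta n/4+k^2\le\eta n/2$ vertices satisfy $\mu_v<\eta\theta n$.

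Hence $\tilde y$ and $y$ differ on at most $\eta n$ vertices. Replacing $y$ by $\tilde y$ then changes each $\phi_v(i)$ and each $d_v(i)$ by at most $\eta n$, and so
$$|\tilde s_v(i)-s_v(i)|\le3\eta n\quad\text{for all $v$ and $i$.}\tag{6}$$

Next, we show that many vertices have a label with a large score. Let $v\in U$, and let $j$ maximise $\psi_v$ among the labels other than $y_v$. Then $s_v(y_v)=\phi_v(y_v)-\psi_v(j)$ and, by (3), $s_v(j)=\phi_v(j)-\psi_v(y_v)$. It follows that
$$2s_v(y_v)+s_v(j)=\mu_v(j)+\rho\,d_v(y_v)\ge\mu_v,$$
so $\max_is_v(i)\ge\mu_v/3$. By Property 5, at most $n/4+k^2\le n/2$ vertices satisfy $\mu_v<\theta n$. Therefore at least $n/2$ vertices have a label of score at least $\theta n/3$.

The set $T$ of item 2 has at most $n/2$ vertices. Using (6) twice, every $v\in T$ thus satisfies
$$s_v(\tau_v)\ge\theta n/3-6\eta n=\theta n/6 .$$
Let $W=\{v\in T\mid\tau_v\ne y_v\}$, so that $|W|\le n/q\le\theta n/12$. For $v\in W$, the definition of the score gives
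$$\phi_v(\tau_v)-\psi_v(y_v)\ge s_v(\tau_v)\ge\theta n/6\ge2|W|.$$
By Property 4, the candidate of item 2 is safe. □

### 4.3 Algorithm description

We first solve penalised instances by branching on the candidates.

**Theorem 5** *For fixed $k\ge 2$ and fixed rational $\rho\in(0,1/2]$, a solution of a penalised instance can be computed in deterministic polynomial time.*

***Proof*** If $n<q$, return a maximiser of $\Phi$, found by enumeration. Otherwise, for each candidate $\tau$ of Property 7, apply Rule 1, solve the reduced instance recursively, and join the result to $\tau$. Return the labelling with the largest value of $\Phi$. One candidate is safe, so by (2) the output is a solution.

Each level of the recursion multiplies the number of vertices by at most $1-1/(2q)$. The depth is thus at most $2q\ln n+1$, and the number of calls is $K^{O(q\ln n)}=n^{O(1)}$. All coefficients of the reduced instances are sums of input coefficients, so each call takes polynomial time. □

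When $F$ is empty, a solution is an exact maximiser of $\Phi$. So Theorem 5 also solves uniform metric labelling (Kleinberg and Tardos, 2002) exactly, with arbitrary assignment costs, when the number of labels is fixed and all pairs have weight in $[\rho,1]$.

We now return to a graph $(G,\mathcal P)$ as in Theorem 4, and we set $\rho=\delta^2$. The derivative of $\lambda$ is at least $4$, so every edge satisfies $h_e-\ell_e\ge4\delta$ or $h_e\ge4\delta$. Moreover, $|\ell_e|,|h_e|\le\ln(1/\delta)\le1/\delta-1$. With the rationals of Property 2, let
$$J_e=[\delta\ell'_e,\delta h'_e]\subseteq[-1,1].$$
It is enough to find a $k$-partition of maximum weight for some $w\in\prod_eJ_e$.

Let $F$ be the set of edges for which $J_e$ has length at least $4\rho$. For $e\in F$, let $m_e$ be the midpoint of $J_e$. For $e\notin F$, let $m_e$ be the upper bound of $J_e$, which is at least $4\rho$.

Given a $k$-partition $x$, put $\xi_e=\mathbf 1[e\in E(x)]$ and $\sigma_e=2\xi_e-1$ for $e\in F$, and put $\sigma_e=0$ for $e\notin F$. Together with $a=0$ and $b=m+\rho\sigma$, this defines a penalised instance $\mathcal I_x$ on $V$. We write $\Delta_x$ for its number of violated pairs. Every labelling $y$ satisfies $\sigma(y)=\sigma(x)-\Delta_x(y)$, and therefore
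$$\Phi(y)=m(y)-\rho\Delta_x(y)+\rho\sigma(x),\qquad\Psi(y)=m(y)-2\rho\Delta_x(y)+\rho\sigma(x).\tag{7}$$

**Algorithm 1:** Exact method

**Data:** An imprecise probabilistic graph satisfying the assumptions of Theorem 4.
**Result:** An element of $\mathcal M_{G,k}$.

1. Let $x$ be any $k$-partition.
2. For every tuple $(t_1,\dots,t_k)$ of distinct vertices, apply Rule 1 to $\mathcal I_x$ with $\tau_{t_i}=i$. Solve the reduced instance with Theorem 5, and join the result to $\tau$.
3. Among the labellings obtained, let $z$ maximise $\Phi$.
4. If $\Delta_x(z)=0$, **return** $z$. Otherwise set $x\leftarrow z$ and go to step 2.

***Proof of Theorem 4*** The labellings built in step 2 are surjective, so $z$ is a $k$-partition. Every $k$-partition $y$ extends one of the partial labellings $\tau$ of step 2. By (2), (7) and $\Psi_T\ge\Psi$, we get
$$m(z)-\rho\Delta_x(z)\ge m(y)-2\rho\Delta_x(y)\quad\text{for every $k$-partition $y$.}\tag{8}$$

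If $\Delta_x(z)\ge1$, taking $y=x$ in (8) gives $m(z)\ge m(x)+\rho$. The function $m$ takes its values in $[-N^2/2,N^2/2]$, so the algorithm stops after at most $N^2/\rho+1$ rounds. Each round uses Theorem 5 at most $N^k$ times.

When the algorithm stops, $\Delta_x(z)=0$. The vector $w=m+2\rho\sigma$ belongs to $\prod_eJ_e$, and
$$w(y)=m(y)-2\rho\Delta_x(y)+2\rho\sigma(x)$$
for every $y$. By (8), we have $w(z)\ge w(y)$ for every $k$-partition $y$. Property 2, applied to $w/\delta$, gives $z\in\mathcal M_{G,k}$. □

## 5 Conclusion

We have classified the problem of finding one non-dominated $k$-partition, for every fixed $k\ge2$ and every fixed finite set of rational intervals inside $(0,1)$. Outside the two elementary cases of Property 3, it is NP-hard when a precise probability at most $1/2$ is allowed, and polynomial otherwise.

The degree of our polynomial is very large and depends on $k$ and $\delta$, so Algorithm 1 is not meant for practical use. It is natural to ask whether this degree can be made an absolute constant. The classification also remains to be done when $k$ is part of the input, when the bounds $0$ and $1$ are allowed, and for the enumeration of the whole set $\mathcal M_{G,k}$.
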